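\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Convergence of Contrastive Divergence}\\
{\large\bf with Annealed Learning Rate and Any Number of Transitions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
Jiang, Wu and Wong showed that in an exponential family, contrastive divergence (CD) with annealed learning rate estimates the true parameter at a rate of nearly $n^{-1/3}$, provided that the number $m$ of MCMC transitions is large enough. We give a short, self-contained proof. Instead of comparing the CD gradient with the likelihood gradient, we apply the spectral gap to the square root of a likelihood ratio. The resulting exponential moment inequality controls both the drift of CD and its sampling error, and a union bound and a telescoping sum finish the argument. With no further work, the proof covers every $m\ge1$ and gives the rate $\sqrt{(\log n)/n}$.

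\section{Introduction}
Let $X_1,\dots,X_n$ be an i.i.d.\ sample from the member $p_{\theta^*}$ of an exponential family
\[
p_\theta(x)=c(x)e^{\theta\cdot\phi(x)-\Lambda(\theta)},\qquad x\in\mathcal X,\quad \theta\in\Theta\subset\mathbb R^d .
\]
The gradient of the log-likelihood contains the mean of $\phi$ under $p_\theta$, which is often intractable. Hinton's CD-$m$ algorithm \cite{hinton} uses a Markov kernel $k_\theta$ that leaves $p_\theta$ invariant. At iteration $t$ it makes fresh draws $X^{(m)}_{t,i}\sim k^m_{\theta_t}(X_i,\cdot)$ and moves $\theta_t$, with learning rate $\eta_t$, in the direction
\[
g_t=\frac1n\sum_{i=1}^n\left[\phi(X_i)-\phi(X_{t,i}^{(m)})\right].
\]
For a fixed burn-in time $t_0\ge0$, its long-run error is
\[
\delta_n=\limsup_{t\to\infty}\|\bar\theta_t-\theta^*\|,\qquad
\bar\theta_t=\sum_{s=t_0}^t\eta_s\theta_s\Big/\sum_{s=t_0}^t\eta_s .
\]

Yuille \cite{yuille} studied CD as a stochastic approximation, and Hyv\"arinen \cite{hyvarinen} related CD-1 for fully-visible Boltzmann Machines to pseudo-likelihood. Consistency in exponential families was proved for a fixed learning rate in \cite{fixed}, and for an annealed learning rate by Jiang, Wu and Wong \cite{annealed}, whose main theorem is our subject. Their proof takes three estimates from earlier work: the rate of the maximum likelihood estimate (MLE), a uniform deviation bound, and a $\chi^2$ bound on the bias of $g_t$. It then builds two super-martingales, uses the Azuma--Hoeffding inequality to bound the time spent outside a ball around the MLE, and optimizes the radius of the ball.

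The closest later work is by Glaser, Huang and Gretton \cite{glaser}. They measure distances from $\theta^*$ directly, as we do, and obtain non-asymptotic bounds for projected CD, with rate $n^{-1/2}$ when each datum is used once and $\sqrt{(\log n)/n}$ when data are reused. Their analysis retains the $\chi^2$ bias bound, and handles data reuse through a separate correlation term.

In \cite{annealed,fixed,glaser} alike, CD is a perturbation of likelihood ascent, and $m$ must be large so that concavity outweighs the bias. This comparison turns out to be unnecessary. If $w=\sqrt{p_{\theta^*}/p_\theta}$, then an exponential moment of the CD gradient in the direction $\theta-\theta^*$ is bounded by the inner product of $w$ and $k_\theta^m w$ in $\mathcal L_2(p_\theta)$. The spectral gap makes this less than $1$ for every $m\ge1$ and $\theta\ne\theta^*$. This one inequality replaces the MLE, the bias bound and the separate concentration inequality.

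To our knowledge this bound on the CD gradient is new, but the devices around it are classical. Markov's inequality for the square root of a likelihood ratio, combined with a covering, is a standard route to rates for the MLE; see Wong and Shen \cite{wongshen}. The change of measure is the one behind the fluctuation identities of statistical physics, for example \cite{jarzynski}. A finite net of $\Theta$ is also used in \cite{fixed}, and telescoping squared distances is the usual way to treat weighted averages in stochastic approximation \cite{nemirovski}.

Section 2 states the result. Section 3 proves the exponential moment inequality, Section 4 derives a bound uniform in $\theta$, and Section 5 treats the iterates. Section 6 concludes the proof, and Section 7 gives an example.

\section{Main Result}
Write $\EE_\theta$ and $\Var_\theta$ for mean and variance under $p_\theta$, and $k_\theta f(x)=\int f(y)k_\theta(x,dy)$. The assumptions on the family and the kernels are those of \cite{annealed}.
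\begin{enumerate}[label=(A\arabic*)]
\item $|\phi_j(x)|\le C$ for all $x$ and $j$. Hence $\|\phi(x)\|\le R:=\sqrt dC$.
\item $\Theta$ is compact and $\theta^*$ lies in its interior. Put $D=\max_{\theta\in\Theta}\|\theta-\theta^*\|$.
\item $\mathrm{Cov}_\theta[\phi]$ is positive definite on $\Theta$. By continuity and compactness, its eigenvalues have a lower bound $\lambda>0$ there.
\item $\sup_x|k_\theta f(x)-k_{\theta'}f(x)|\le\zeta\|\theta-\theta'\|$ whenever $|f|\le1$ and $\theta,\theta'\in\Theta$.
\item The kernels have a uniform $\mathcal L_2$-spectral gap $1-\alpha>0$. That is, $\EE_\theta[(k_\theta f)^2]\le\alpha^2\EE_\theta[f^2]$ whenever $\theta\in\Theta$ and $\EE_\theta f=0$.
\end{enumerate}
The learning rates are deterministic and positive. We need less than \cite{annealed}, where $\sum_{s\le t}\eta_s$ must also outgrow $\sqrt{\log t}$.
\begin{enumerate}[label=(A\arabic*),start=6]
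\item $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\end{enumerate}

As in \cite{annealed}, the algorithm starts at $\theta_0\in\Theta$ and pauses near the boundary. With $\partial\Theta_t=\{\theta\in\Theta:\mathrm{dist}(\theta,\partial\Theta)\le2R\eta_t\}$, the update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\eta_tI_tg_t,\qquad I_t=\mathbb I(\theta_t\notin\partial\Theta_t).
\end{equation}
Since $\|g_t\|\le2R$, no step reaches $\partial\Theta$, and the iterates stay in $\Theta$. Let $F_n$ be the event that $\theta_t\in\partial\Theta_t$ only finitely often, and set
\[
a_m=\tfrac14(1-\alpha^m)\lambda e^{-2RD}>0,\qquad B_m=R+\tfrac12m\zeta RD+2a_mD .
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A6), and let $m\ge1$ be arbitrary. For all $n\ge1$ and $r>0$,
\begin{equation}\label{eq:tail}
\PP(\delta_n\ge r,\ F_n)\le\left(1+\frac{4B_mD}{a_mr^2}\right)^de^{-na_mr^2/2}.
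\end{equation}
Consequently, if $\liminf_n\PP(F_n)>0$, then for every $\gamma\in(0,1/2)$ and every $K>0$,
\begin{equation}\label{eq:cubic}
\lim_{n\to\infty}\PP\left(\delta_n\ge Kn^{-(1-2\gamma)/3}\,\middle|\,F_n\right)=0,
\end{equation}
and moreover
\begin{equation}\label{eq:sharp}
\lim_{n\to\infty}\PP\left(\delta_n\ge\sqrt{\frac{2d\log n}{a_mn}}\,\middle|\,F_n\right)=0.
\end{equation}
For (\ref{eq:cubic}) it is enough that $\log(1/\PP(F_n))=o(n^{(1+4\gamma)/3})$.
\end{theorem}

Theorem 2.1 of \cite{annealed} is (\ref{eq:cubic}) for a particular $K=K_m$, under the further condition $\lambda>\sqrt dCL\alpha^m$, where $L$ is a Lipschitz constant of $\theta\mapsto\sqrt{\chi^2(p_{\theta^*},p_\theta)}$. The factor $e^{-2RD}$ in $a_m$ is crude, but it costs nothing in (\ref{eq:cubic}), where $K$ is arbitrary.

The lower bound on $\PP(F_n)$ is implicit in \cite{annealed}: the last step there conditions on $F_n$ as on an event of fixed positive probability. Theorem \ref{thm:main} covers that case and also lets $\PP(F_n)$ tend to zero, even as fast as $e^{-n^{1/3}}$. Some such bound is necessary, as the Appendix shows that (\ref{eq:cubic}) can fail if $\PP(F_n)$ is merely positive.

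\section{Exponential Moment of CD Gradient}
Given the data and the past, $g_t$ has mean $\bar g(\theta_t)$, where
\[
\bar g(\theta)=\frac1n\sum_{i=1}^n(\phi-k_\theta^m\phi)(X_i).
\]
The data enter the proof through the function
\[
\Psi(\theta)=\tfrac12(\theta-\theta^*)\cdot\bar g(\theta)+a_m\|\theta-\theta^*\|^2 .
\]
A small upper bound on $\Psi$ means that $\bar g$ pulls towards $\theta^*$ outside a small ball.

\begin{lemma}\label{lem:moment}
For every $\theta\in\Theta$, $\EE\, e^{n\Psi(\theta)}\le1$.
\end{lemma}
\begin{proof}
Put $u=\theta-\theta^*$ and
\[
w=\exp\left\{\tfrac12\left[\Lambda(\theta)-\Lambda(\theta^*)-u\cdot\phi\right]\right\},
\]
so that $p_{\theta^*}=w^2p_\theta$ and $\EE_\theta[w^2]=1$. By Jensen's inequality,
\[
\tfrac12u\cdot(\phi-k_\theta^m\phi)=k_\theta^m(\log w)-\log w\le\log\frac{k_\theta^mw}{w}.
\]
Exponentiating and integrating against $p_{\theta^*}=w^2p_\theta$ gives
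\begin{equation}\label{eq:key}
\EE_{\theta^*}e^{\frac12u\cdot(\phi-k_\theta^m\phi)}
\le\EE_\theta[w\,k_\theta^mw]
\le(\EE_\theta w)^2+\alpha^m\Var_\theta w
=1-(1-\alpha^m)\Var_\theta w .
\end{equation}
For the second inequality, note that $k_\theta$ preserves constants and $p_\theta$-means, and apply Cauchy--Schwarz and (A5) to $w-\EE_\theta w$.

Since $e^{\Lambda(\theta)-\Lambda(\theta^*)}=\EE_{\theta^*}e^{u\cdot\phi}$ and $|u\cdot\phi|\le RD$, we have $w\ge e^{-RD}$. The logarithm is $e^{RD}$-Lipschitz on $[e^{-RD},\infty)$, so by (A3)
\[
e^{2RD}\Var_\theta w\ge\Var_\theta(\log w)=\tfrac14\Var_\theta(u\cdot\phi)\ge\tfrac14\lambda\|u\|^2 .
\]
Thus (\ref{eq:key}) is at most $1-a_m\|u\|^2\le e^{-a_m\|u\|^2}$. Multiplying over the $n$ independent observations proves the lemma.
\end{proof}

\section{Constraint on Data Sample}
We ask only one thing of the sample, namely that $S_n=\sup_{\theta\in\Theta}\Psi(\theta)$ be small.

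\begin{lemma}\label{lem:uniform}
For every $z>0$, $\PP(S_n\ge z)\le(1+4B_mD/z)^de^{-nz/2}$.
\end{lemma}
\begin{proof}
Apply the identity
\[
k_\theta^m-k_{\theta'}^m=\sum_{j=0}^{m-1}k_\theta^j(k_\theta-k_{\theta'})k_{\theta'}^{m-1-j}
\]
to $v\cdot\phi$ for unit vectors $v$. Markov kernels do not increase the supremum norm, so (A4) gives $\|\bar g(\theta)-\bar g(\theta')\|\le m\zeta R\|\theta-\theta'\|$. As $\|\bar g\|\le2R$ and $\|\theta-\theta^*\|\le D$, it follows that $\Psi$ is $B_m$-Lipschitz on $\Theta$ for every sample. In particular $S_n$ is attained.

Let $\epsilon=z/(2B_m)$, and fix a maximal $\epsilon$-separated subset $N$ of $\Theta$. Comparing volumes gives $|N|\le(1+2D/\epsilon)^d$. Every point of $\Theta$ is within $\epsilon$ of $N$, so $S_n\ge z$ forces $\Psi(\theta)\ge z/2$ for some $\theta\in N$. For each $\theta$ this has probability at most $e^{-nz/2}$, by Lemma \ref{lem:moment} and Markov's inequality. Sum over $N$.
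\end{proof}

\section{Limiting Behavior of $\bar\theta_t$}
We now fix $n$ and let $t\to\infty$. The only limit theorem needed is that a martingale bounded in $\mathcal L_2$ converges almost surely \cite{durrett}.

\begin{lemma}\label{lem:path}
Almost surely on $F_n$, $a_m\delta_n^2\le S_n$.
\end{lemma}
\begin{proof}
Put $u_t=\theta_t-\theta^*$ and $\xi_t=2\eta_tI_t\,u_t\cdot(g_t-\bar g(\theta_t))$. Given the data, $\theta_0$ and all draws before iteration $t$, the variable $\xi_t$ has mean zero. Also $|\xi_t|\le8RD\eta_t$. By (A6) the partial sums of $\sum_t\xi_t$ form an $\mathcal L_2$-bounded martingale, and so converge almost surely.

Expand the square in (\ref{eq:update}) and use $\Psi(\theta_t)\le S_n$:
\begin{align*}
\|u_{t+1}\|^2-\|u_t\|^2
&\le2\eta_tI_t\,u_t\cdot\bar g(\theta_t)+\xi_t+4R^2\eta_t^2\\
&\le4\eta_tI_t\left(S_n-a_m\|u_t\|^2\right)+\xi_t+4R^2\eta_t^2 .
\end{align*}
Summing yields
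\[
4\sum_{s=t_0}^t\eta_sI_s\left(a_m\|u_s\|^2-S_n\right)\le D^2+\sum_{s=t_0}^t\xi_s+4R^2\sum_{s=t_0}^t\eta_s^2 .
\]
The right side is almost surely bounded in $t$. On $F_n$ all but finitely many $I_s$ equal $1$, so the left side remains bounded above when these factors are deleted. Divide by $\sum_{s=t_0}^t\eta_s\to\infty$. By convexity of $\|\cdot\|^2$,
\[
a_m\delta_n^2\le\limsup_{t\to\infty}\frac{\sum_{s=t_0}^t\eta_s\,a_m\|u_s\|^2}{\sum_{s=t_0}^t\eta_s}\le S_n .\qedhere
\]
\end{proof}

\section{Convergence to True Parameter}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:path}, $\PP(\delta_n\ge r,\ F_n)\le\PP(S_n\ge a_mr^2)$. Lemma \ref{lem:uniform} then gives (\ref{eq:tail}).

For $r=Kn^{-(1-2\gamma)/3}$, the right side of (\ref{eq:tail}) is
\[
\exp\left\{-\tfrac12a_mK^2n^{(1+4\gamma)/3}+\mathcal O(\log n)\right\}.
\]
For $r^2=2d\log n/(a_mn)$, it is $\left(1/n+2B_mD/(d\log n)\right)^d$, which tends to $0$. Dividing by $\PP(F_n)$ gives (\ref{eq:cubic}) and (\ref{eq:sharp}) under the stated conditions.
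\end{proof}

\section{Example: Fully-visible Boltzmann Machine}
The example of \cite{annealed} has $\mathcal X=\{0,1\}^p$, $c=1$ and $\phi(x)=(x_jx_k)_{j\le k}$, with $k_\theta$ the random-scan Gibbs sampler. Take $\Theta$ compact and convex, with $\theta^*$ in its interior. Then (A1) and (A2) are clear. Condition (A3) holds because $p_\theta>0$ and these monomials, together with $1$, are linearly independent on $\mathcal X$. The transition probabilities are smooth in $\theta$, which gives (A4). Each chain is finite, reversible, irreducible and aperiodic, so its second largest eigenvalue modulus is below $1$. This modulus is continuous in $\theta$, which gives (A5).

Theorem \ref{thm:main} therefore applies to CD-1, and to the choices $m=2$ and $m=4$ simulated in \cite{annealed}, with no threshold on $m$ to verify.

\section{Appendix}
\subsection*{Positivity of $\PP(F_n)$ Is Not Enough}
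This example plays no part in the proof. Take $\mathcal X=\{0,1\}$, $c=1$, $\phi(x)=x$ and the exact sampler $k_\theta(x,\cdot)=p_\theta$, so that $\alpha=0$. Let
\[
\Theta=[-1,1]\cup[2,6],\qquad\theta^*=0,\qquad\theta_0=4,\qquad\eta_t=\frac1{2(t+1)} .
\]
All six assumptions of \cite{annealed} hold, and so does its condition on $m$. No step crosses $\partial\Theta$, so the iterates remain in $[2,6]$ and $\delta_n\ge2$. Hence the conditional probability in (\ref{eq:cubic}) equals $1$ for large $n$, once we show that $\PP(F_n)>0$.

For large $n$, with positive probability the sample mean equals $\Lambda'(\tau)$ for some $\tau\in[3.5,4.5]$. Condition on such a sample. Then $|g_t|\le1$ and
\[
(\theta-\tau)\bar g(\theta)=(\theta-\tau)(\Lambda'(\tau)-\Lambda'(\theta))\le0 .
\]
So $Z_t=(\theta_t-\tau)^2+\sum_{s\ge t}\eta_s^2$ is a nonnegative super-martingale, with $Z_0\le1/4+\pi^2/24<2/3$. By the maximal inequality, $\sup_tZ_t\ge1$ has probability at most $Z_0$. With probability at least $1/3$, therefore, all iterates lie in $[2.5,5.5]$, and then $F_n$ occurs because $\eta_t\to0$.

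\end{document}
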